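\documentclass[11pt]{article}

\usepackage{fullpage,times,url,natbib}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\secref}[1]{Sec.~\ref{#1}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}

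\title{Elementary Proofs of the Sample Complexity Bounds\\ for One-Hidden-Layer Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit a result of Vardi, Shamir and Srebro on one-hidden-layer networks: Under a spectral norm bound on the hidden layer, a kink in the activation makes the sample complexity grow linearly with the width, whereas under a Frobenius norm bound the width plays no role, for any Lipschitz activation. We give short, self-contained proofs of both halves. The lower bound comes from evaluating one explicit network at pairs of opposite points. It needs no probability, and no continuity of the activation. The upper bound uses only a two-point contraction argument and the standard estimate for the maximum of finitely many sign sums. It has an explicit constant, and none of the logarithmic factors of the original.
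\end{abstract}

\section{Introduction}

A neural network may have far more parameters than training examples and still generalize. One way to account for this is to measure the network by the norms of its weights, and ask which norms yield guarantees that do not deteriorate as neurons are added. The basic test case is a network with a single hidden layer,
\[
\bx~\mapsto~\bu^\top\sigma(W\bx)~,\qquad W\in\reals^{n\times d}~,~~\bu\in\reals^n~,
\]
where $\bx$ and $\bu$ lie in Euclidean balls.

The main result of \citet{vardi2022} answers the question for this case. Their Theorem~1 shows that if only the spectral norm of $W$ is bounded, and $\sigma$ has a kink at the origin, then the fat-shattering dimension grows linearly with the width $n$. Their Theorem~2 is the matching upper bound: If the Frobenius norm is bounded, then the Rademacher complexity is bounded independently of $n$ and $d$. Each proof imports a substantial tool. The first uses an estimate on the spectral norm of a random matrix, and the second a theorem on the complexity of composite function classes.

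In this paper we prove both theorems from first principles, and in a somewhat stronger form:
\begin{itemize}
\item For the lower bound (\thmref{thm:lower}), the original proof finds a random sign matrix with small norm and nearly balanced columns, and uses the Lipschitz property of $\sigma$ to absorb the imbalance. We need no balance at all. This removes the random matrix estimate, the concentration argument and the error term, and with them the Lipschitz assumption and one of the side conditions.
\item For the upper bound (\thmref{thm:upper}), the difficulty is a joint supremum over a weight vector and a Lipschitz function. We compare it to a process which is a \emph{sum} of a term depending on the vector and a term depending on the function, so the two suprema separate. The set of weight vectors never has to be covered or decomposed.
\end{itemize}
We state and discuss the results in \secref{sec:results}, and prove them in Appendix~\ref{app:proofs}. The proofs do not invoke any of the works cited below.

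\subsection*{Related Work}

\textbf{Lower bounds.} As in \citet{vardi2022}, we use orthogonal inputs, a constant output vector, and a sign matrix whose columns are switched off according to the labels. Taking a Hadamard matrix and choosing a favorable sign for each column is also an earlier idea: We recall it from the proof of \citet[Theorem~3]{neyshabur2018}, a lower bound on the Rademacher complexity of ReLU networks with $d=n$. What we add is the observation that a rectangular version of this construction gives the whole fat-shattering theorem, for every width and every activation with a kink.

\textbf{Upper bounds.} For homogeneous activations, width-independent bounds are due to \citet{neyshabur2015} and \citet{golowich2018}. For general Lipschitz activations, \citet{vardi2022} reduce the network to a single neuron with an arbitrary Lipschitz activation, and we keep this reduction. They then quote \citet[Theorem~4]{golowich2018}, whose proof combines Sudakov minoration, Dudley's integral and a comparison of Gaussian and Rademacher averages, losing a logarithmic factor. \citet[Proposition~2]{chu2023} remove this factor, using the Bednorz--Lata{\l}a theorem, the majorizing measure theorem and generic chaining. Thus, up to constants, our \lemref{lem:composition} is their result, and the rate in \thmref{thm:upper} already follows from it. Our contribution is the elementary proof. A different route, which also handles distance from initialization but has logarithmic factors, is the description length argument of \citet{daniely2024}. For deeper networks, see \citet{magen2023} and \citet{shamir2026}.

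\textbf{Proof techniques.} The contraction step we use is that of \citet{meir2003}, as extended by \citet{maurer2016}, although we do not need Khintchine's inequality. Encoding Lipschitz functions by lattice paths goes back to \citet{kolmogorov1959}. Auxiliary processes with one independent variable per cell and scale are a classical device in the study of Gaussian suprema (see \citealp{ledoux1991}).

\section{Preliminaries}

\textbf{Notation.} Vectors are written in bold, $\be_i$ is the $i$-th standard basis vector, $\mathbf{1}$ is the all-ones vector, and $[m]=\{1,\ldots,m\}$. We write $\norm{\cdot}$ for the Euclidean norm of a vector or the spectral norm of a matrix, and $\norm{\cdot}_F$ for the Frobenius norm. A \emph{random sign} is uniform on $\{-1,+1\}$.

\textbf{Network Classes.} Inputs come from $\Xcal=\{\bx\in\reals^d:\norm{\bx}\leq b_x\}$, and $\sigma:\reals\to\reals$ acts on vectors coordinate by coordinate. With $\bu\in\reals^n$ and $W\in\reals^{n\times d}$, the two classes of interest are
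\begin{align*}
\Hcal^{\sigma}_{b,B,n,d}~&=~\left\{\bx\mapsto\bu^\top\sigma(W\bx)~:~\norm{\bu}\leq b~,~\norm{W}\leq B\right\}~,\\
\Fcal^{\sigma}_{b,B,n,d}~&=~\left\{\bx\mapsto\bu^\top\sigma(W\bx)~:~\norm{\bu}\leq b~,~\norm{W}_F\leq B\right\}~.
\end{align*}

\textbf{Fat-Shattering and Rademacher Complexity.} We use the same two complexity measures as \citet{vardi2022}, the first for lower bounds and the second for upper bounds.
\begin{definition}
A class $\Fcal$ \emph{shatters} $\bx_1,\ldots,\bx_m\in\Xcal$ \emph{with margin $\epsilon$} if there is a threshold $s$ with the following property: Every $\by\in\{0,1\}^m$ is realized by some $f\in\Fcal$, in the sense that $f(\bx_i)\geq s+\epsilon$ when $y_i=1$, and $f(\bx_i)\leq s-\epsilon$ when $y_i=0$. The largest such $m$ is the \emph{fat-shattering dimension} at scale $\epsilon$.
\end{definition}
With $\xi_1,\ldots,\xi_m$ denoting independent random signs, the \emph{Rademacher complexity} of $\Fcal$ is
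\[
\Rcal_m(\Fcal)~=~\sup_{\bx_1,\ldots,\bx_m\in\Xcal}~\E\sup_{f\in\Fcal}\frac1m\sum_{i=1}^m\xi_if(\bx_i)~.
\]

\section{Width Matters Under Spectral Norm Control, but Not Under Frobenius Norm Control}\label{sec:results}

\subsection{The Lower Bound}

We start with the spectral norm class. The kink condition below holds with $\alpha=1$ for the ReLU.

\begin{theorem}\label{thm:lower}
Let $\alpha>0$, and let $\sigma$ be any function such that $\sigma(0)=0$ and
\begin{equation}\label{eq:kink}
|\sigma(\delta)+\sigma(-\delta)|~\geq~\alpha\delta\qquad\text{for all }\delta\in(0,1)~.
\end{equation}
Given $b,B,b_x,\epsilon>0$ and a width $n\geq1$, put
\[
M~=~\frac{\alpha^2}{32}\cdot\frac{(bBb_x)^2\,n}{\epsilon^2}~.
\]
If $M\geq\max\{n,(Bb_x)^2\}$, then in every dimension $d\geq M$, the class $\Hcal^{\sigma}_{b,B,n,d}$ shatters $\lfloor M\rfloor$ points of $\Xcal$ with margin $\epsilon$.
\end{theorem}

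The idea is to look at $\bx$ and $-\bx$ together. If every entry of $W\bx$ is $\pm\delta$, then
\[
\sigma(W\bx)+\sigma(-W\bx)~=~\left(\sigma(\delta)+\sigma(-\delta)\right)\cdot\mathbf{1}~,
\]
whatever the pattern of signs. Hence the network is large on at least one of the two points, and we are free to put that one in the dataset.

\begin{remark}[Comparison with the original statement]
Theorem~1 of \citet{vardi2022} also assumes that $\sigma$ is $1$-Lipschitz on $[-1,1]$. It shatters $c\alpha^2(bBb_x)^2n/\epsilon^2$ points when this number exceeds $c'(1/\alpha^2+B^2+n)$ and $d$ exceeds a polynomial in $b,B,b_x,n,1/\epsilon$. The term $B^2$ has to be read as $(Bb_x)^2$: This is the quantity their proof uses, and the literal version fails for large $b_x$ (Remark~\ref{remark:range}). With this reading, or literally when $b_x\leq1$, \thmref{thm:lower} implies their theorem with $c=1/64$ and $c'=1$. Indeed, $\lfloor M\rfloor\geq M/2$, and their Lipschitz assumption gives $\alpha\leq2$, so $M$ is polynomially bounded. The term $1/\alpha^2$ is not needed.
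\end{remark}

\begin{remark}[The side condition is necessary]\label{remark:range}
The requirement $M\geq\max\{n,(Bb_x)^2\}$ is equivalent to $\epsilon\leq\frac{\alpha b}{\sqrt{32}}\min\{Bb_x,\sqrt n\}$. Only the constant can be improved here. The activation $\sigma(z)=\frac{\alpha}{2}\min\{|z|,1\}$ satisfies \eqref{eq:kink}, and its networks are bounded in absolute value by $\frac{\alpha b}{2}\min\{Bb_x,\sqrt n\}$, so they shatter nothing with a larger margin. In particular, for $\alpha=b=B=n=\epsilon=1$ they shatter nothing, however large $b_x$ is. On the other hand, our proof uses $M\geq(Bb_x)^2$ only to ensure $\delta<1$. If \eqref{eq:kink} holds for all $\delta>0$, as for the ReLU and the leaky ReLU, then $M\geq n$ suffices.
\end{remark}

\subsection{The Upper Bound}

We now pass to the Frobenius norm class, where the width disappears from the bound.

\begin{theorem}\label{thm:upper}
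Let $\sigma$ be $L$-Lipschitz with $\sigma(0)=0$. For all $b,B,b_x>0$ and $n,d,m\geq1$,
\[
\Rcal_m\left(\Fcal^{\sigma}_{b,B,n,d}\right)~\leq~\frac{43\,bBb_xL}{\sqrt m}~.
\]
In particular, the Rademacher complexity is at most $\epsilon$ once $m\geq(43\,bBb_xL/\epsilon)^2$.
\end{theorem}

This is Theorem~2 of \citet{vardi2022} without the factor $1+\log^3(m)$ in the sample size. When $\sigma$ is not homogeneous, normalizing the weights of a neuron changes its activation to $z\mapsto\sigma(rz)/r$, where the scale $r$ varies with the neuron. We therefore need a contraction inequality which holds for all Lipschitz functions at once.

\begin{lemma}\label{lem:composition}
Let $\Psi$ be the set of $1$-Lipschitz functions $\psi:[-1,1]\to\reals$ with $\psi(0)=0$. For every non-empty $T\subseteq[-1,1]^m$,
\[
\E\sup_{\psi\in\Psi,\,\bt\in T}\sum_{i=1}^m\xi_i\psi(t_i)~\leq~2\,\E\sup_{\bt\in T}\sum_{i=1}^m\xi_it_i+41\sqrt m~.
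\]
\end{lemma}

The usual proof of the contraction inequality replaces $\xi_i\psi(t_i)$ by $\xi_it_i$, one index at a time. The same step allows any symmetric replacement whose increments are larger on average. We use a multiple of $\xi_it_i$, which pays for changing $\bt$, plus a weighted sum of fresh random signs attached to the successive roundings of $\psi$, which pays for changing $\psi$. The $k$-th rounding has weight of order $2^{-k}$ and is described by about $2^k$ bits, so it costs order $2^{-k/2}\sqrt m$, and these costs are summable.

Together, the two theorems determine the fat-shattering dimension up to a factor depending only on $L/\alpha$.

\begin{corollary}\label{cor:tight}
Under the assumptions of both theorems, the fat-shattering dimension $D$ of $\Hcal^{\sigma}_{b,B,n,d}$ at scale $\epsilon$ satisfies
\[
\frac{\alpha^2}{64}\cdot\frac{(bBb_x)^2n}{\epsilon^2}~\leq~D~\leq~(43L)^2\cdot\frac{(bBb_x)^2n}{\epsilon^2}~.
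\]
\end{corollary}

\section{Conclusions and Open Questions}

We showed that the separation between spectral and Frobenius norm control, including the sharp rates, can be proved without random matrix estimates or the theory of Gaussian and Bernoulli suprema. We did not treat the further results of \citet{vardi2022}, on fixed input dimension, smooth activations and convolutional networks.

Like the original construction, ours spends one input dimension on each shattered point. How small can the dimension be if the same number of points is to be shattered, and can this be achieved by an equally explicit construction? It would also be interesting to know whether the comparison behind \lemref{lem:composition} can simplify bounds stated in terms of the distance from initialization.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of \thmref{thm:lower}}

Let $m=\lfloor M\rfloor\geq n$ and $\delta=\frac{4\epsilon}{\alpha b\sqrt n}=\frac{Bb_x}{\sqrt{2M}}<1$, and pick $k$ with $m\leq2^k<2m$. The Hadamard matrix $H=\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)^{\otimes k}$ has entries $\pm1$ and satisfies $H^\top H=2^kI$. Let $W$ be $\delta/b_x$ times its top-left $n\times m$ block, padded with $d-m$ zero columns. Then $\norm{W}\leq\frac{\delta}{b_x}\sqrt{2M}=B$.

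Let $\bu=\pm\frac{b}{\sqrt n}\mathbf{1}$, with the sign of $\sigma(\delta)+\sigma(-\delta)$, and let $f(\bx)=\bu^\top\sigma(W\bx)$. For $i\in[m]$, every entry of $W(b_x\be_i)$ is $\pm\delta$, so
\[
f(b_x\be_i)+f(-b_x\be_i)~=~b\sqrt n\,|\sigma(\delta)+\sigma(-\delta)|~\geq~b\sqrt n\,\alpha\delta~=~4\epsilon~.
\]
Hence we can choose $\bx_i\in\{b_x\be_i,-b_x\be_i\}$ with $f(\bx_i)\geq2\epsilon$.

Given $\by\in\{0,1\}^m$, set the $i$-th column of $W$ to zero whenever $y_i=0$. This does not increase the spectral norm. The new network outputs $0$ on $\bx_i$ if $y_i=0$, and $f(\bx_i)\geq2\epsilon$ if $y_i=1$. Thus $\bx_1,\ldots,\bx_m$ are shattered with margin $\epsilon$, at the threshold $s=\epsilon$.\qed

\subsection{Proof of \lemref{lem:composition}}

The vector $(\xi_1,\ldots,\xi_m)$ takes finitely many values, so it suffices to bound the expected maximum over an arbitrary finite set of pairs $\theta=(\psi,\bt)$. All maxima over $\theta$ below refer to this set. Write $a_i(\theta)=\psi(t_i)$.

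\paragraph{Rounding.} For $k\geq1$, let $q_k(\psi)$ be the list of integers $\lfloor2^k\psi(j/2^k)\rfloor$, $j=-2^k,\ldots,2^k$. Its middle entry is $0$ and adjacent entries differ by at most $1$, so $q_k$ takes at most $3^{2^{k+1}}$ values. If $q_k(\psi)=q_k(\psi')$, then the $2$-Lipschitz function $|\psi-\psi'|$ is at most $2^{-k}$ on the grid, and every point of $[-1,1]$ is within $2^{-k-1}$ of the grid. Therefore,
\begin{equation}\label{eq:round}
q_k(\psi)=q_k(\psi')\quad\Longrightarrow\quad\norm{\psi-\psi'}_\infty\leq2^{1-k}~.
\end{equation}

\paragraph{A process with larger increments.} Take a fresh independent random sign $\eta_{i,k,q}$ for each $i\in[m]$, each $k\geq1$ and each value $q$ of $q_k$. Define
\[
Z_i(\theta)~=~2\xi_it_i+\sum_{k\geq1}2^{3-k}\,\eta_{i,k,q_k(\psi)}~.
\]
Fix $\theta=(\psi,\bt)$ and $\theta'=(\psi',\bt')$, and let $\Delta=\norm{\psi-\psi'}_\infty\leq2$. The difference $Y=Z_i(\theta)-Z_i(\theta')$ is an absolutely convergent linear combination of independent signs. The coefficient of any one sign $\zeta$ equals $\E[\zeta Y]$, so it is at most $\E|Y|$ in absolute value. The coefficient of $\xi_i$ is $2(t_i-t_i')$. If $\Delta>0$, choose $k\geq1$ with $2^{1-k}<\Delta\leq2^{2-k}$. Then $q_k(\psi)\neq q_k(\psi')$ by \eqref{eq:round}, so the coefficient of $\eta_{i,k,q_k(\psi)}$ is $2^{3-k}\geq2\Delta$. In all cases,
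\begin{equation}\label{eq:increments}
\E|Z_i(\theta)-Z_i(\theta')|~\geq~2\max\{|t_i-t_i'|,\Delta\}~\geq~|t_i-t_i'|+\Delta~\geq~a_i(\theta)-a_i(\theta')~.
\end{equation}

\paragraph{Contraction.} For any fixed function $h$, \eqref{eq:increments} gives
\begin{align*}
\E\max_\theta\left[h(\theta)+\xi_ia_i(\theta)\right]
~&=~\tfrac12\max_{\theta,\theta'}\left[h(\theta)+h(\theta')+a_i(\theta)-a_i(\theta')\right]\\
&\leq~\tfrac12\,\E\max_{\theta,\theta'}\left[h(\theta)+h(\theta')+|Z_i(\theta)-Z_i(\theta')|\right]
~=~\E\max_\theta\left[h(\theta)+Z_i(\theta)\right]~.
\end{align*}
For the last equality, drop the absolute value (which is allowed since $\theta,\theta'$ can be swapped), split the maximum in two, and use that the processes $Z_i$ and $-Z_i$ have the same law. The pairs $(\xi_i,Z_i)$ are independent across $i$. We may thus replace $\xi_ia_i$ by $Z_i$ for $i=1,\ldots,m$ in turn, conditioning on the other terms and taking $h$ to be their sum. This yields
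\begin{equation}\label{eq:split}
\E\max_\theta\sum_{i=1}^m\xi_ia_i(\theta)~\leq~\E\max_\theta\sum_{i=1}^mZ_i(\theta)
~\leq~2\,\E\sup_{\bt\in T}\sum_{i=1}^m\xi_it_i+\sum_{k\geq1}2^{3-k}\,\E\max_q\sum_{i=1}^m\eta_{i,k,q}~.
\end{equation}

Finally, if each of $S_1,\ldots,S_K$ is a sum of $m$ independent signs, then $e^{\lambda\E\max_qS_q}\leq\sum_q\E e^{\lambda S_q}\leq Ke^{\lambda^2m/2}$ for all $\lambda>0$ by Jensen's inequality, and optimizing $\lambda$ gives $\E\max_qS_q\leq\sqrt{2m\ln K}$. So the last term of \eqref{eq:split} is at most
\[
\sum_{k\geq1}2^{3-k}\sqrt{2m\cdot2^{k+1}\ln3}~=~\frac{16\sqrt{\ln3}}{\sqrt2-1}\,\sqrt m~<~41\sqrt m~,
\]
as required.\qed

\subsection{Proof of \thmref{thm:upper}}

We may assume $L>0$. Fix $\bx_1,\ldots,\bx_m\in\Xcal$, and let $T=\{(\bw^\top\bx_i/b_x)_{i\in[m]}:\norm{\bw}\leq1\}\subseteq[-1,1]^m$. Then
\[
\E\sup_{\bt\in T}\sum_i\xi_it_i~=~\frac{1}{b_x}\E\Big\|\sum_i\xi_i\bx_i\Big\|~\leq~\frac{1}{b_x}\Big(\sum_i\norm{\bx_i}^2\Big)^{1/2}~\leq~\sqrt m~.
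\]
Consider a network in $\Fcal^{\sigma}_{b,B,n,d}$, and let $\bw_j$ be the rows of $W$. We discard zero rows, which contribute nothing. Put $r_j=b_x\norm{\bw_j}$ and $\psi_j(z)=\pm\sigma(r_jz)/(Lr_j)$, with the sign of $u_j$ (either sign if $u_j=0$). Then $\psi_j\in\Psi$ and $(\bw_j^\top\bx_i/r_j)_{i\in[m]}\in T$, so
\[
\sum_i\xi_i\,\bu^\top\sigma(W\bx_i)~=~\sum_jL|u_j|r_j\sum_i\xi_i\,\psi_j\!\left(\frac{\bw_j^\top\bx_i}{r_j}\right)
~\leq~bBb_xL\cdot\sup_{\psi\in\Psi,\,\bt\in T}\sum_i\xi_i\psi(t_i)~.
\]
Here we used $\sum_j|u_j|\norm{\bw_j}\leq\norm{\bu}\norm{W}_F\leq bB$, and that the supremum is non-negative because $0\in\Psi$. The right-hand side does not depend on the network, and by \lemref{lem:composition} its expectation is at most $43\,bBb_xL\sqrt m$. Dividing by $m$ completes the proof.\qed

\subsection{Proof of Corollary \ref{cor:tight}}

The lower bound is \thmref{thm:lower}, since $\lfloor M\rfloor\geq M/2$. Conversely, suppose $m$ points are shattered at a threshold $s$. For every choice of signs, some $f$ in the class satisfies $\xi_i(f(\bx_i)-s)\geq\epsilon$ for all $i$. As $\E\xi_i=0$, this gives $\Rcal_m(\Hcal^{\sigma}_{b,B,n,d})\geq\epsilon$. Moreover, $\norm{W}_F\leq\sqrt n\norm{W}$, so $\Hcal^{\sigma}_{b,B,n,d}\subseteq\Fcal^{\sigma}_{b,B\sqrt n,n,d}$. Hence $\epsilon\leq43\,bBb_xL\sqrt{n/m}$ by \thmref{thm:upper}, which is the claimed upper bound on $m$.\qed

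\end{document}
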